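\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\Tr{\mathrm{Tr}}
\def\MSE{\mathrm{MSE}}
\def\cent{\mathrm{cent}}
\def\one{\mathbf{1}}
\def\mI{\mathcal{I}}
\def\mF{\mathcal{F}}
\allowdisplaybreaks

\title{On the Smallest Gap Between Diffusion and Centralized Learning over Ring Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Sayed showed that, on any connected topology, a diffusion network can match the steady-state mean-square error (MSE) of a centralized learner to first order in the step-size $\mu$. They also identified the Perron vector that minimizes the first-order term. This work determines how small the remaining gap can be made when the number of agents $N$ is large. We consider adapt-then-combine and combine-then-adapt diffusion with a common step-size $N^{-4}\le\mu\le\mu_0$. The costs are smooth and strongly convex, the gradient noise is independent across agents, and the agents share the minimizer, the Hessian there, and the noise covariance there. On a ring, the smallest worst-agent gap over all left-stochastic policies has order $\mu^2N$, $\mu^{10/7}N^{-2/7}$, $\mu^{3/2}N^{-1/6}$ and $\mu^{5/3}$ in four successive ranges of $\mu$. Hence centralized performance is asymptotically attainable exactly when $\mu=o(N^{-5/3})$. Policies with the first-order optimal Perron vector require $\mu=o(N^{-2})$, as do all reversible policies, and their MSE can exceed the optimum by a factor of order $N^{1/6}$. On the least favorable connected undirected topology, the smallest gap has order $\min\{\mu^2N,\mu^{3/2}\}$.
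\end{abstract}

\section{Introduction}

Chen and Sayed \cite{CS} proved that, to first order in the step-size, the steady-state MSE of an adaptive network depends on the combination policy only through its Perron vector. Their result leads to a design rule in two steps. One first selects the Perron vector that minimizes the first-order term, and then realizes it on the given graph by the Hastings rule. Every connected topology then matches the centralized solution as $\mu\to0$.

This conclusion holds the network fixed. The step-size, however, sets the speed of adaptation, and a designer cannot always reduce it when agents are added. Three questions then arise: (i) for given $\mu$ and $N$, how close can the best policy come to the centralized MSE? (ii) does that policy still have the first-order optimal Perron vector? and (iii) up to what step-size can different topologies be made to perform alike?

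We study these questions for diffusion strategies with a common step-size and with agents that are statistically alike at the minimizer, as specified in Sec.~\ref{sec:model}. For the ring, we answer (i) up to constant factors. The lower bound covers every left-stochastic policy, and an explicit policy attains it.

The answer to (ii) is negative. The agents and the ring are symmetric, and the first-order optimal Perron vector is uniform. Nevertheless, every policy with this vector is polynomially suboptimal over a wide range of step-sizes. The policy that we construct passes estimates in one direction around the ring, except on a sparse, multiscale family of short arcs on which it averages in both directions.

Regarding (iii), all connected undirected topologies can match the centralized MSE when $\mu=o(N^{-2})$, and the path can do so only then. Adding one edge to close the path into a ring extends the range to exactly $\mu=o(N^{-5/3})$.

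\noindent{\bf Notation}. Boldface letters denote random vectors, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $P(k,\cdot)$ for row $k$ of $P$, and $u=\one^T/N$ for the uniform row vector. The symbol $\succeq$ denotes entrywise inequality. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $N$, $\mu$, the graph, or the policy.

\section{Family of Distributed Strategies}

\subsection{Diffusion Strategies}

A \emph{policy} on an undirected graph with $N\ge3$ agents is a nonnegative matrix $A=[a_{lk}]$ such that $A^T\one=\one$, and $a_{lk}=0$ unless $l=k$ or $l$ is adjacent to $k$. It is constant in time, but may be chosen with knowledge of $\mu$ and of the graph. Agent $k$ observes stochastic gradients $\hat{\bm s}_{k,i}(\cdot)$ of a cost $J_k$ on $\mathbb{R}^M$. The adapt-then-combine (ATC) and combine-then-adapt (CTA) strategies are
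\begin{align}
\text{ATC:}\quad \bm w_{k,i}&=\sum_{l} a_{lk}\big[\bm w_{l,i-1}-\mu\hat{\bm s}_{l,i}(\bm w_{l,i-1})\big],\label{atc}\\
\text{CTA:}\quad \bm w_{k,i}&=\bm\phi_{k,i-1}-\mu\hat{\bm s}_{k,i}(\bm\phi_{k,i-1}),\qquad \bm\phi_{k,i-1}=\sum_l a_{lk}\bm w_{l,i-1},\label{cta}
\end{align}
with deterministic initial values. The benchmark is the centralized recursion
\begin{equation}
\bm w_{\cent,i}=\bm w_{\cent,i-1}-\frac{\mu}{N}\sum_k\hat{\bm s}_{k,i}(\bm w_{\cent,i-1}).\label{cent}
\end{equation}
Let $w^o$ be the common minimizer of the costs. Put $\MSE_k=\limsup_i\E\|\bm w_{k,i}-w^o\|^2$, and define $\MSE_{\cent}$ in the same way. We study the gap
\begin{equation}
\Delta(A)=\max_k\MSE_k-\MSE_{\cent}.
\end{equation}

\subsection{Review of the First-Order Design}

Let $A$ be primitive, with Perron vector $\theta$, so that $A\theta=\theta$ and $\one^T\theta=1$. Suppose that at $w^o$ the agents have the same Hessian $H$ and uncorrelated noises with the same covariance $R_v$. For fixed $N$ and $A$, the result of \cite[Sec.~VI-A]{CS} reads
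\begin{equation}
\MSE_k=\frac{\mu}{2}\,\|\theta\|^2\,\Tr(H^{-1}R_v)+o(\mu).\label{first}
\end{equation}
The leading term is minimized only by $\theta=\one/N$, that is, by doubly-stochastic policies.

We call $A$ \emph{reversible} if $a_{lk}\theta_k=a_{kl}\theta_l$ for some positive probability vector $\theta$. The Hastings rule is reversible for every target vector. On a ring with uniform target, all its nonzero weights equal $1/3$.

\subsection{Relation to Prior Work}

First-order optimal weights were obtained in \cite{ZS} for least-mean-squares (LMS) networks and in \cite{CS} for general costs. For symmetric policies, \cite{VMD} gives first-order expansions of the stationary bias and variance. The closest results on the effect of network size are \cite{VHJ,TKS}. The effective number of neighbors in \cite{VHJ} is essentially the reciprocal of a normalized average of our sums $S_k$ in \eqref{SG}. The noise coefficient $N^{-1}\sum_{j\ge2}\lambda_j^2/(1-\lambda_j^2)$ in \cite{TKS}, where $\lambda_j$ are the eigenvalues of the policy, is an undiscounted and averaged counterpart of our $\Gamma_k$. It has order $N$ on the usual ring. The convergence theorems in these works concern a given symmetric policy, whereas we optimize over all left-stochastic policies. Theorem~\ref{thm:ds} shows that no symmetric policy can go beyond step-sizes of order $N^{-2}$.

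Non-uniform Perron vectors have been studied for other purposes. Their skewness enters as a penalty in the complexity bounds of \cite{LCLY}. They encode prescribed unequal agent weights in \cite{RS}, where this is shown to be sometimes preferable to doubly-stochastic mixing. Asymmetric weights accelerate noiseless consensus on lattices in \cite{HB}, at the price of changing the consensus value. Gerencs\'er \cite{Ger} proved that every Markov chain on the cycle with uniform stationary law has mixing time $\Omega(N^2)$. The idea of perturbing the stationary law in order to mix faster appears in Olesker-Taylor and Zanetti \cite{OZ}. Their chains are reversible, and their bound is quadratic in the diameter.

The mechanism behind our construction is a discrete relative of the enhanced diffusion in tilted periodic potentials found by Reimann \emph{et al.} \cite{Rei}. We also use the classical spectral description of birth-and-death passage times, due to Karlin, McGregor and Keilson (see \cite{Fill}), and the shortest-path argument for Metropolis walks \cite{NOSY}. We derive the forms that we need. To our knowledge, the optimal gap in Theorem~\ref{thm:ring}, the multiscale policy, and the inequalities that prove its optimality are new.

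Methods with additional state or additional communication rounds, such as \cite{Relay,KAK}, lie outside \eqref{atc}--\eqref{cta}. Our lower bounds do not apply to them.

\section{Modeling Assumptions}\label{sec:model}

\begin{assumption}[Costs]\label{as:cost}
Each $J_k$ is twice differentiable, with $\lambda_LI\le\nabla^2J_k\le\lambda_UI$ and $\lambda_L>0$. The costs have the same minimizer $w^o$ and the same Hessian $H$ at $w^o$. Moreover, for all $w$,
\[
\|\nabla J_k(w)-H(w-w^o)\|\le\lambda_H\|w-w^o\|^2 .
\]
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Let $\mF_i$ contain all data up to time $i$, and put $\bm v_{k,i}(w)=\hat{\bm s}_{k,i}(w)-\nabla J_k(w)$. At $\mF_{i-1}$-measurable arguments, the $N$ noise vectors are independent and have zero mean conditionally on $\mF_{i-1}$. There is a fixed covariance matrix $R_v\ne0$ such that
\begin{align*}
\E\big[\|\bm v_{k,i}(\bm w)\|^4\,|\,\mF_{i-1}\big]&\le\sigma^4\big(1+\|\bm w-w^o\|^4\big),\\
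\big\|\E[\bm v_{k,i}(\bm w)\bm v_{k,i}^T(\bm w)\,|\,\mF_{i-1}]-R_v\big\|&\le\lambda_v\big(\|\bm w-w^o\|+\|\bm w-w^o\|^2\big).
\end{align*}
\end{assumption}

These conditions hold, for instance, for diffusion LMS with independent, identically distributed, nondegenerate Gaussian regressors and independent Gaussian measurement noise of common positive variance. We call the case $\lambda_H=\lambda_v=0$ the \emph{linear model}.

\section{Performance of the Best Combination Policy}

\subsection{Main Results}

The next three theorems hold for both ATC and CTA, under Assumptions~\ref{as:cost}--\ref{as:noise}, in the range
\begin{equation}
N\ge N_0,\qquad N^{-4}\le\mu\le\mu_0.\label{range}
\end{equation}
The constants $N_0$ and $\mu_0>0$, and the implied constants, depend only on $M,\lambda_L,\lambda_U,\lambda_H,\lambda_v,\sigma$ and $R_v$.

\begin{theorem}[Optimal gap on the ring]\label{thm:ring}
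With the infimum taken over all policies on the ring,
\begin{equation}
\inf_A\Delta(A)\asymp
\begin{cases}
\mu^2N, & \mu\le N^{-9/4},\\
\mu^{10/7}N^{-2/7}, & N^{-9/4}\le\mu\le N^{-5/3},\\
\mu^{3/2}N^{-1/6}, & N^{-5/3}\le\mu\le N^{-1},\\
\mu^{5/3}, & N^{-1}\le\mu .
\end{cases}\label{main}
\end{equation}
In each case, an explicit primitive policy attains this order.
\end{theorem}

\begin{theorem}[Limit of the first-order design]\label{thm:ds}
Every policy on the ring that is doubly-stochastic or reversible satisfies
\begin{equation}
\Delta(A)\gtrsim\min\{\mu^2N,\mu^{3/2}\}.\label{ds}
\end{equation}
The Hastings rule with uniform target attains this order.
\end{theorem}

\begin{theorem}[Least favorable topology]\label{thm:all}
Every connected undirected graph on $N$ agents has a primitive policy with $\Delta(A)\lesssim\min\{\mu^2N,\mu^{3/2}\}$. On the path, every primitive policy satisfies \eqref{ds}.
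\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:ring}--\ref{thm:all}]
The details are in the appendices. There are three steps.
\begin{enumerate}
\item Appendix~\ref{app:red} expresses the gap through the collisions of two independent random walks with transition matrix $A^T$. The error is controlled uniformly in $N$ and $A$. This reduces the three theorems to Theorem~\ref{thm:walk} below.
\item Appendix~\ref{app:low} proves the lower bounds. Two walks can avoid each other only if their arrival times at a site are widely spread. On a ring, a wide spread requires sites that are visited many times, and these sites produce collisions of their own.
\item Appendix~\ref{app:up} proves the upper bounds. The policy of Sec.~\ref{sec:cons} balances the two effects on every scale.\qedhere
\end{enumerate}
\end{proof}

\emph{Remark:} In the linear model, the restriction $\mu\ge N^{-4}$ is not needed. In that model, the lower bound in \eqref{main} and the doubly-stochastic case of \eqref{ds} also hold for every individual agent, and hence for the network average.

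\subsection{Useful Special Cases}

Appendix~\ref{app:red} also shows that $\MSE_{\cent}\asymp\mu/N$. Dividing the gaps by this quantity gives the following conclusions in the range \eqref{range}.

\begin{example}[Matching the centralized solution]
For $\mu\le N^{-5/3}$, the smallest relative gap on the ring has order
\[
\min\big\{\mu N^2,\ (\mu N^{5/3})^{3/7}\big\}.
\]
For larger $\mu$, it is bounded away from zero. Thus, as $N\to\infty$, the ratio $\max_k\MSE_k/\MSE_{\cent}$ can be made to tend to one if, and only if, $\mu N^{5/3}\to0$. For doubly-stochastic or reversible policies on the ring, and for primitive policies on the path, the condition is $\mu N^2\to0$.
\end{example}

\begin{example}[Cost of the uniform Perron vector]
Let $N^{-5/3}\le\mu\le N^{-1}$. On the ring, the best worst-agent MSE has order $\mu^{3/2}N^{-1/6}$. Among the policies that minimize the leading term of \eqref{first}, it has order $\mu^{3/2}$.
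\end{example}

The gain does not come from slower adaptation. In the linear model, the mean error evolves with the matrix $A^T\otimes(I-\mu H)$, whose spectral radius is the same for every policy.

\section{Combination Policies as Random Walks}

\subsection{The Collision Sum}

Let $P=A^T$. For real $T\ge2$, put $z=1-1/T$ and
\begin{equation}
S_k(T)=\sum_{t\ge0}z^{2t}\|P^t(k,\cdot)\|^2,\qquad
\Gamma_k(T)=\sum_{t\ge0}z^{2t}\|P^t(k,\cdot)-u\|^2 .\label{SG}
\end{equation}
The sum $S_k$ is the expected discounted number of collisions of two independent walks started at $k$. The sum $\Gamma_k$ is nondecreasing in $T$. Since $\|P^t(k,\cdot)-u\|^2=\|P^t(k,\cdot)\|^2-1/N$, we have
\begin{equation}
\Gamma_k(T)\ge S_k(T)-T/N,\qquad \Gamma_k(T)\ge1/2.\label{basic}
\end{equation}
Define $\Psi_0(T)=\min\{N,T^{1/2}\}$ and
\[
\Psi(T)=\begin{cases}
T^{1/3}, & T\le N,\\
T^{1/2}N^{-1/6}, & N\le T\le N^{5/3},\\
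\min\{N,\ T^{4/7}N^{-2/7}\}, & N^{5/3}\le T.
\end{cases}
\]
The right-hand sides of \eqref{main} and \eqref{ds} are $\mu^2\Psi(1/\mu)$ and $\mu^2\Psi_0(1/\mu)$.

\begin{theorem}[Optimal collision sums]\label{thm:walk}
The following hold for all $N\ge3$ and $T\ge2$, with universal constants.
\begin{enumerate}
\item[(a)] Every policy on the ring has $\min_k\Gamma_k(T)\gtrsim\Psi(T)$. Some primitive policy on the ring has $\max_k\Gamma_k(T)\lesssim\Psi(T)$.
\item[(b)] On the ring, doubly-stochastic policies have $\min_k\Gamma_k(T)\gtrsim\Psi_0(T)$, and reversible policies have $\max_k\Gamma_k(T)\gtrsim\Psi_0(T)$. The policy with weights $1/3$ has $\max_k\Gamma_k(T)\lesssim\Psi_0(T)$.
\item[(c)] Every connected undirected graph has a primitive policy with $\max_k\Gamma_k(T)\lesssim\Psi_0(T)$.
\end{enumerate}
\end{theorem}

\subsection{A Multiscale Policy}\label{sec:cons}

Partition the ring into \emph{cells} of consecutive agents. Each agent gives weight $1/4$ to its right neighbor. It gives weight $1/4$ to its left neighbor if that neighbor lies in the same cell, and weight zero otherwise. It keeps the remaining weight for itself. This policy is primitive.

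The associated walk never returns to the preceding cell. A cell of size $r$ delays it by a random time with variance of order $r^4$, and contributes order $r^3$ to the squared norm of the unnormalized Perron vector. Large cells therefore give the most dispersion for a given first-order cost. Smaller cells are needed to disperse the walk before it reaches a large one.

The sizes are arranged as follows. A \emph{$0$-block} is a run, possibly empty, of cells of size one. For $j\ge1$, a \emph{$j$-block} consists of five $(j-1)$-blocks followed by one cell of size $2^j$. Choose integers $b\ge0$ and $\Lambda$ with
\[
R=2^b,\qquad R^3\le\Lambda\le N .
\]
Cut the ring into $\lfloor N/\Lambda\rfloor$ arcs with lengths in $[\Lambda,2\Lambda)$, and make each arc a $b$-block. Within an arc, the cells of size at least two use $\sum_{j=1}^b5^{b-j}2^j\le5^b\le\Lambda$ agents. Divide the other agents as evenly as possible among the $5^b$ runs.

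Each run has at most $3\cdot5^{-b}\Lambda$ agents. Hence the cell sizes $r$ in any $j$-block satisfy
\begin{equation}
\sum r^3\le3\cdot5^{j-b}\Lambda+\sum_{i=1}^j5^{j-i}8^i\le6\cdot5^{j-b}\Lambda .\label{weight}
\end{equation}
We use the following parameters, with $R$ rounded down to a power of two:
\begin{equation}
(\Lambda,R)=\begin{cases}
(\lceil T\rceil,\ T^{1/3}), & T\le N,\\
(N,\ N^{1/3}), & N<T\le N^{5/3},\\
(N,\ (N^4/T)^{1/7}), & N^{5/3}<T\le N^{9/4}.
\end{cases}\label{param}
\end{equation}
For $T>N^{9/4}$, we use the weights $1/3$. In the learning problem, $T=1/(\mu\lambda_L)$.

\section{Conclusion}

For ATC and CTA diffusion under Assumptions~\ref{as:cost}--\ref{as:noise} and \eqref{range}, we found the order of the smallest gap to centralized performance on the ring and on the least favorable topology. On the ring, the first-order design of \cite{CS} is order-optimal up to $\mu\asymp N^{-9/4}$. Beyond that point, it pays to accept a first-order loss in exchange for faster dispersion of the gradient noise.

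These results concern orders of growth, and we have not optimized the constants. We have not treated agent-dependent step-sizes or costs with different minimizers.

\appendices

\section{Proof of Theorems~\ref{thm:ring}--\ref{thm:all}}\label{app:red}

\subsection{A Linearization That Is Uniform in the Network}

Put $d=1$ for ATC and $d=0$ for CTA, and define
\[
L_k=\mu^2\sum_{t\ge0}\|P^{t+d}(k,\cdot)\|^2\,\Tr\big((I-\mu H)^{2t}R_v\big),\qquad L=\max_kL_k .
\]
We take $\mu_0\le1/(2\lambda_U)$, so that $L\lesssim\mu$.

\begin{lemma}[Uniform linearization]\label{lem:lin}
If $\mu_0$ is small enough, then for every $\mu\le\mu_0$, every $N$, and every left-stochastic $A$, we have $|\MSE_k-L_k|\lesssim L^{3/2}$. In the linear model, $\MSE_k=L_k$.
\end{lemma}

\begin{proof}
Let
\[
\beta=\max_k\mu^2\sum_{t\ge0}(1-\mu\lambda_L)^{2t}\|P^{t+d}(k,\cdot)\|^2\le\mu/\lambda_L .
\]
We first check that $\beta\lesssim L$. Put $n=\lceil1/\mu\rceil$. Since $(1-\mu\lambda_U)^{2t}\gtrsim1$ for $t<n$, we have $\mu^2\sum_{t<n}\|P^{t+d}(l,\cdot)\|^2\lesssim L$ for every $l$. By the Markov property and convexity, the same bound holds for the sum over $jn\le t<(j+1)n$. Summing over $j$ with weights $e^{-2j\lambda_L}$ gives $\beta\lesssim L$.

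Let $\bm x_{k,i}=\bm w_{k,i}-w^o$, and let $\bm v_{l,i}$ be the noise that occurs in the actual recursion. Define
\[
\bm\xi_{k,i}=-\mu\sum_{t<i}\sum_lP^{t+d}(k,l)(I-\mu H)^t\bm v_{l,i-t}.
\]
For a family indexed by the agents, write $\|\bm x_i\|_q=\max_k(\E\|\bm x_{k,i}\|^q)^{1/q}$. Combining with $P$ does not increase this norm.

When ordered by time and then by agent, the terms of $\bm\xi_{k,i}$ are martingale differences. The inequalities of Burkholder and Minkowski give
\begin{equation}
(\E\|\bm\xi_{k,i}\|^4)^{1/2}\lesssim\mu^2\sum_{t<i}(1-\mu\lambda_L)^{2t}\|P^{t+d}(k,\cdot)\|^2\big(1+\|\bm x_{i-t-1}\|_4\big)^2.\label{burk}
\end{equation}
The map $w\mapsto w-\mu\nabla J_k(w)$ is $(1-\mu\lambda_L)$-Lipschitz. Also, $\|\nabla J_k(w^o+\xi)-H\xi\|\le\min\{\lambda_U\|\xi\|,\lambda_H\|\xi\|^2\}$. Subtracting the recursions for $\bm x_i$ and $\bm\xi_i$ cancels the noise and yields
\begin{align}
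\|\bm x_i-\bm\xi_i\|_4&\le(1-\mu\lambda_L)\|\bm x_{i-1}-\bm\xi_{i-1}\|_4+\mu\lambda_U\|\bm\xi_{i-1}\|_4,\label{r4}\\
\|\bm x_i-\bm\xi_i\|_2&\le(1-\mu\lambda_L)\|\bm x_{i-1}-\bm\xi_{i-1}\|_2+\mu\lambda_H\|\bm\xi_{i-1}\|_4^2.\label{r2}
\end{align}

By \eqref{burk} and \eqref{r4}, the finite numbers $X_i=\max_{j\le i}\|\bm x_j\|_4$ obey $X_i\le X_0+C\sqrt\beta(1+X_i)$. They are therefore bounded once $C\sqrt\beta\le1/2$. Taking upper limits in \eqref{burk} and \eqref{r4} now gives
\[
\limsup_i\big(\|\bm x_i\|_4+\|\bm\xi_i\|_4\big)\lesssim\sqrt\beta .
\]
Then \eqref{r2} gives $\limsup_i\|\bm x_i-\bm\xi_i\|_2\lesssim\lambda_H\beta$. Orthogonality of the martingale differences and Assumption~\ref{as:noise} give $\limsup_i|\E\|\bm\xi_{k,i}\|^2-L_k|\lesssim\lambda_v\beta^{3/2}$. Together, these estimates show that $|\MSE_k-L_k|\lesssim(\lambda_H+\lambda_v)\beta^{3/2}$.
\end{proof}

\subsection{Relating the Gap to the Collision Sum}

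Recursion \eqref{cent} is ATC with $A=\one\one^T/N$. Its value of $L_k$ is
\[
L_{\cent}=\frac{\mu^2}{N}\sum_{t\ge0}\Tr\big((I-\mu H)^{2t}R_v\big)\asymp\frac{\mu}{N}.
\]
Subtracting $L_{\cent}$ from $L_k$ replaces $\|P^{t+d}(k,\cdot)\|^2$ by $\|P^{t+d}(k,\cdot)-u\|^2$. Hence $L_k\ge L_{\cent}$ and
\begin{equation}
\Gamma_k\Big(\frac1{\mu\lambda_U}\Big)-1\le\frac{L_k-L_{\cent}}{\mu^2\Tr R_v}\le4\,\Gamma_k\Big(\frac1{\mu\lambda_L}\Big).\label{sand}
\end{equation}
Since $L\lesssim\mu$, Lemma~\ref{lem:lin} also gives
\begin{equation}
|\Delta(A)-(L-L_{\cent})|\lesssim\sqrt\mu\,(L-L_{\cent})+(\mu/N)^{3/2}.\label{err}
\end{equation}
For $\mu\ge N^{-4}$, the last term is at most $N^{-3/8}\mu^2\Psi(1/\mu)$. To see this, use $\Psi\ge1$ when $\mu\ge N^{-9/4}$, and $\Psi=N$ otherwise.

We have $\Psi_0(T)\ge\Psi(T)\ge\min\{T,N\}^{1/3}$. Both functions change by at most a constant factor when $T$ does. Thus, for large $N_0$ and small $\mu_0$, the term $-1$ in \eqref{sand} and the errors in \eqref{err} are absorbed. Parts (a), (b) and (c) of Theorem~\ref{thm:walk} now give Theorem~\ref{thm:ring}, Theorem~\ref{thm:ds}, and the upper bound in Theorem~\ref{thm:all}.

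A primitive policy on the path is reversible, because the stationary flows across each edge must balance. It is also a policy on the ring, so \eqref{ds} applies to it. Finally, in the linear model $\MSE_k-\MSE_{\cent}=L_k-L_{\cent}$, and \eqref{sand} proves the remark after the theorems.

\section{Proof of the Lower Bounds in Theorem~\ref{thm:walk}}\label{app:low}

\subsection{Two Inequalities for Walks on an Interval}

Let $Q$ be a nonnegative tridiagonal matrix, indexed by a finite interval $\mI\subset\Z$, whose row sums are less than one. It describes a walk that is eventually killed. Put $K=(I-Q)^{-1}$. Since $K$ is nonnegative and $K(x,x)\ge1$, we have $\Tr K^2\ge|\mI|$.

\begin{lemma}[Collisions and the Green function]\label{lem:coll}
For every $k\in\mI$,
\[
\sum_{t\ge0}\|Q^t(k,\cdot)\|^2\gtrsim\frac{\|K(k,\cdot)\|^2}{(\Tr K^2)^{1/2}}.
\]
\end{lemma}

\begin{proof}
Fix $y$ with $K(k,y)>0$, and consider the probability distribution $t\mapsto Q^t(k,y)/K(k,y)$. By Cramer's rule, its generating function is a constant multiple of
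\begin{equation}
\zeta^{|y-k|}\det(I-\zeta Q')/\det(I-\zeta Q),\label{cramer}
\end{equation}
where $Q'$ is obtained from $Q$ by deleting $k$, $y$ and all sites between them.

The eigenvalues $\lambda$ of $Q$ and $\lambda'$ of $Q'$ lie in $(-1,1)$. They are real because replacing each pair of opposite off-diagonal entries by its geometric mean preserves the characteristic polynomial. Applying $(\zeta\,d/d\zeta)^2$ to the logarithm of \eqref{cramer} at $\zeta=1$, we find that the variance of the distribution is
\[
\sum_\lambda\frac{\lambda}{(1-\lambda)^2}-\sum_{\lambda'}\frac{\lambda'}{(1-\lambda')^2}\le\Tr K^2+\frac{|\mI|}{4}\le2\,\Tr K^2 .
\]
By Chebyshev's inequality, at most $7(\Tr K^2)^{1/2}$ integers carry three quarters of the mass. The Cauchy--Schwarz inequality gives $\sum_tQ^t(k,y)^2\gtrsim K(k,y)^2/(\Tr K^2)^{1/2}$. Now sum over $y$.
\end{proof}

Let $g_x\ge1$ be numbers defined on an interval containing $\mI$. Choose $h$ with $h(x+1)-h(x)=1/g_x$. For a finite set $B$, put
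\[
V(B)=\sum_{x,y\in B}g_xg_ye^{-|h(x)-h(y)|}.
\]
The kernel $e^{-|a-a'|}$ is positive semi-definite, so $\sqrt V$ is subadditive on disjoint unions.

\begin{lemma}[Trace bound]\label{lem:trace}
If $g_x\ge K(x,x)$ on $\mI$, then $\Tr K^2\le V(\mI)$. Moreover, every nonempty finite set $B$ satisfies
\begin{equation}
V(B)\lesssim\Big(\sum_{x\in B}g_x^2\Big)^{4/3}\qquad\text{and}\qquad V(B)\lesssim|B|\max_{x\in B}g_x^3.\label{V}
\end{equation}
\end{lemma}

\begin{proof}
Let $F_Q(x,y)$ be the probability that the killed walk from $x$ visits $y$. Then $K(x,y)=F_Q(x,y)K(y,y)$, and $F_Q(x,y)$ factors over the edges between $x$ and $y$. The product $F_Q(j,j+1)F_Q(j+1,j)$ is at most the probability of returning to $j$, which is $1-1/K(j,j)\le e^{-1/g_j}$. Therefore
\[
K(x,y)K(y,x)\le g_xg_ye^{-|h(x)-h(y)|},
\]
and the first claim follows.

Write $B=\{x_1<x_2<\cdots\}$, $W=\sum_Bg_x^2$ and $g_*=\max_Bg_x$. By H\"older's inequality,
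\[
h(x_{i+j})-h(x_i)\ge\sum_{l=i}^{i+j-1}\frac1{g_{x_l}}\ge\max\Big\{\frac{j^{3/2}}{W^{1/2}},\ \frac{j}{g_*}\Big\}.
\]
The row sums of the kernel restricted to $B$ are thus $\lesssim\min\{W^{1/3},g_*\}$. The same bound holds for its operator norm, which proves \eqref{V}.
\end{proof}

\subsection{A Bound in Terms of the Range}

Lift $P$ to an $N$-periodic nearest-neighbor transition matrix $\hat P$ on $\Z$. Since all entries are nonnegative, $\|P^t(k,\cdot)\|\ge\|\hat P^t(k,\cdot)\|$. Let the lifted walk survive each step with probability $z$, and let $F(x,y)$ be the probability that it visits $y$ from $x$. Put $G=\sum_tz^t\hat P^t$. From now on $g_x=G(x,x)$, which is $N$-periodic. We have
\[
G(x,y)=F(x,y)g_y,\qquad\sum_yG(x,y)=T.
\]

Fix $k$, and let
\[
\mI=\{y:F(k,y)\ge1/8\}.
\]
This is an interval containing $k$, and $|\mI|\lesssim T$ because $F(k,y)\le z^{|y-k|}$. Let $Q$ be the restriction of $z\hat P$ to $\mI$. The walk from $k$ leaves $\mI$ alive with probability less than $1/4$. By the strong Markov property,
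\begin{equation}
\sum_{y\in\mI}K(k,y)\ge\tfrac34T,\qquad K(k,y)\ge\big(F(k,y)-\tfrac14\big)g_y .\label{kill}
\end{equation}

To leave $\mI$ before its first visit to $y\in\mI$, the walk must exit on the opposite side and then pass through $k$ again. The probability of reaching $y$ in this way is at most $F(k,y)/8$. Hence $K(k,y)\ge\frac7{64}K(y,y)$ on $\mI$. Lemma~\ref{lem:trace}, applied with the numbers $K(x,x)$ in place of $g_x$, gives $\Tr K^2\lesssim\|K(k,\cdot)\|^{8/3}$. Lemma~\ref{lem:coll} and \eqref{kill} now yield
\begin{equation}
S_k(T)\gtrsim\|K(k,\cdot)\|^{2/3}\gtrsim\big(T^2/|\mI|\big)^{1/3}.\label{rangeb}
\end{equation}

In particular, $S_k(T)\gtrsim T^{1/3}$. For $T\le N$, relation \eqref{basic} gives $\Gamma_k(T)\ge S_k(T)/3$. This proves the lower bound in (a) for $T\le N$.

\subsection{Using the Periodicity}

The next lemma limits the dispersion in terms of the non-uniformity of an almost stationary vector.

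\begin{lemma}[Dispersion and non-uniformity]\label{lem:per}
Let $2\le T\le N^2$, and let $\nu$ be a probability row vector on the ring with $\nu\succeq z\nu P$. Suppose that
\begin{equation}
D\ge1+N^{1/3}\min\{1,N\|\nu-u\|^2\}^{4/3}.\label{D}
\end{equation}
Then $S_k(T)\gtrsim\min\{(T^2/N)^{1/3},(T/D)^{1/2}\}$ for every $k$.
\end{lemma}

\begin{proof}
The numbers $F(x,x+N)$ and $F(x,x-N)$ do not depend on $x$, since each is a product over one period. By reflection, we may assume that $\varphi=F(0,N)$ is the larger one. If $\varphi<1/2$, then $|\mI|\le6N$, and \eqref{rangeb} proves the claim. Assume therefore that $\varphi\ge1/2$, and choose $n\ge1$ with $\varphi^n\ge1/2>\varphi^{n+1}$.

Let $B$ be one period, and put $\bar g=N^{-1}\sum_Bg_x$ and $W=\sum_Bg_x^2$. On $[k,k+nN)$ we have $F(k,y)\ge1/2$, so that $K(k,y)\ge g_y/4$ by \eqref{kill}. On the other hand, $\mI$ is covered by $6(n+1)\le12n$ consecutive periods. Together with \eqref{kill} and $\sum_yG(k,y)=T$, these facts give
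\begin{equation}
\|K(k,\cdot)\|^2\ge nW/16,\qquad n\ge\frac{T}{16N\bar g},\qquad N\bar g\le2T.\label{three}
\end{equation}

Over one period, $h$ increases by
\[
\kappa=\sum_B1/g_x\ge N/\bar g\ge N^2/(2T)\ge1/2.
\]
For $j\ge1$, the cross term in $V$ between $B$ and $B+jN$ is $e^{-(j-1)\kappa}$ times the one between $B$ and $B+N$. The latter is at most $V(B)$, by the Cauchy--Schwarz inequality. Hence $\Tr K^2\lesssim nV(B)$.

Define $\eta$ by
\[
\eta N\bar g^2=\sum_{x\in B:\ g_x>4\bar g}g_x^2 .
\]
Then $W\ge N\bar g^2\max\{1,\eta\}$. Split $B$ according to whether $g_x>4\bar g$, and apply one bound in \eqref{V} to each part. This gives $V(B)\lesssim N\bar g^3+(\eta N\bar g^2)^{4/3}$. By Lemma~\ref{lem:coll}, \eqref{three} and $\bar g\ge1$,
\begin{equation}
S_k(T)^2\gtrsim\frac{nW^2}{V(B)}\gtrsim\frac{T\max\{1,\eta\}^2}{1+\eta^{4/3}(N/\bar g)^{1/3}}\ge\frac{T}{1+N^{1/3}\min\{1,\eta\}^{4/3}}.\label{eta}
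\end{equation}

It remains to bound $\eta$. Let $G^\circ=(I-zP)^{-1}$ be the Green function on the ring. Then $G^\circ(y,y)=\gamma g_y$, where $\gamma=\sum_{j\in\Z}F(y,y+jN)$ does not depend on $y$. From any site, the walk reaches $y$ with probability at least $\varphi$. Therefore
\[
\gamma g_y/2\le G^\circ(x,y)\le\gamma g_y .
\]
Summing the upper bound over $y$ gives $\gamma\ge T/(N\bar g)$. By hypothesis, $T\nu(I-zP)$ is a probability vector, so $\nu$ is a convex combination of the rows of $G^\circ/T$. Hence $\nu_y\ge g_y/(2N\bar g)$.

When $g_y>4\bar g$, it follows that $\nu_y-1/N\ge g_y/(4N\bar g)$. Thus $\eta\le16N\|\nu-u\|^2$, and \eqref{eta} completes the proof.
\end{proof}

\subsection{The Lower Bound in (a) for $T>N$}

Put $\nu=(1-z^2)\sum_tz^{2t}P^t(k,\cdot)$. Then $\nu\succeq z^2\nu P$, so Lemma~\ref{lem:per} can be applied with this $\nu$ at every parameter $T'\in[2,\min\{T/2,N^2\}]$. By convexity,
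\[
\|\nu-u\|^2\le2\Gamma_k(T)/T.
\]
We choose $D$ satisfying \eqref{D} and a time $T_*$ as follows.
\begin{enumerate}
\item If $T\le N^{5/3}$, take $D=2N^{1/3}$ and $T_*=T/2$.
\item If $T>N^{5/3}$, we may assume that $\Gamma_k(T)<\Psi(T)/2$. Then
\[
N\|\nu-u\|^2\le N\Psi(T)/T\le N^{5/7}T^{-3/7}\le1.
\]
The right-hand side of \eqref{D} is at most $1+N^{9/7}T^{-4/7}\le2N/\Psi(T)$. Take $D=2N/\Psi(T)$ and $T_*=N\Psi(T)/2$.
\end{enumerate}
In both cases, $N/2\le T_*\le\min\{T/2,N^2/D\}$. Put
\[
Y=\min\{(T_*^2/N)^{1/3},(T_*/D)^{1/2}\}.
\]
Substitution gives $Y\gtrsim\Psi(T)$, and $T_*\le N^2/D$ gives $Y\ge T_*/N$. Apply Lemma~\ref{lem:per} at $T'=\delta T_*$, where $0<\delta\le1$. By \eqref{basic},
\[
\Gamma_k(T)\ge\Gamma_k(\delta T_*)\ge(c\,\delta^{2/3}-\delta)Y
\]
for a universal $c>0$. A small universal $\delta$ proves the claim. This step requires $\delta T_*\ge2$. If that fails, then $N$ is bounded by a universal constant, and $\Gamma_k\ge1/2$ suffices.

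\subsection{The Lower Bounds in (b)}

It is enough to prove $S_k(T)\gtrsim\sqrt T$ for each $T\ge2$, at every $k$ or at some $k$ as appropriate. Indeed, applying this bound and \eqref{basic} at $T'=\min\{T,\delta N^2\}$, with $\delta$ small, gives $\Gamma_k(T)\gtrsim\Psi_0(T)$. Bounded $N$ is handled as above.

Write $p_x=\hat P(x,x+1)$, $q_x=\hat P(x,x-1)$ and $\partial f(x)=f(x+1)-f(x)$. Let $\ell=\lceil\sqrt T\rceil$, and define the tent function $\chi_y(x)=\max\{0,1-|x-y|/\ell\}$. We will use the bound $|\mI|\le8\sum_yF(k,y)$.

\emph{Doubly-stochastic policies.} The column sums show that $a=p_x-q_{x+1}$ does not depend on $x$. By reflection, assume $a\ge0$. The function $f=F(\cdot,y)$ increases to one at $y$, decreases afterwards, and decays geometrically in both directions. Also, $(I-z\hat P)f$ equals $1/g_y$ at $y$ and vanishes elsewhere. For every bounded $\chi$ with $\chi(y)=1$, summation by parts gives
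\[
\frac1{g_y}=\frac1T\sum_x\chi(x)f(x)+z\sum_x\partial f(x)\big[q_{x+1}\partial\chi(x)-a\chi(x)\big].
\]
Take first the indicator of $[y,\infty)$ and then $\chi_y$. Since $\sum_x|\partial f(x)|=2$, we obtain
\[
a/2\le1/g_y\le\ell/T+2/\ell+2a .
\]
Hence $|\mI|\le8\sum_yG(k,y)/g_y\lesssim\sqrt T+aT$.

If $a\le T^{-1/2}$, then \eqref{rangeb} gives $S_k(T)\gtrsim\sqrt T$. Otherwise, $|\mI|\lesssim aT$. Then \eqref{kill} gives $\|K(k,\cdot)\|^2\gtrsim T/a$, and Lemma~\ref{lem:trace} gives $\Tr K^2\lesssim|\mI|a^{-3}\lesssim T/a^2$. Lemma~\ref{lem:coll} again yields $S_k(T)\gtrsim\sqrt T$.

\emph{Reversible policies.} Extend $\theta$ periodically. The operator $I-z\hat P$ is self-adjoint and positive-definite on $\ell^2(\theta)$. The Cauchy--Schwarz inequality gives
\[
\frac{\theta_y}{g_y}\le\langle\chi_y,(I-z\hat P)\chi_y\rangle_\theta\le\Big(\frac1T+\frac1{\ell^2}\Big)\sum_{|x-y|\le\ell}\theta_x .
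\]
By periodicity and $\sum_x\theta_xG(x,y)=T\theta_y$,
\[
\sum_{k=1}^N\theta_k\sum_{y\in\Z}F(k,y)=\sum_{y=1}^N\sum_{x\in\Z}\theta_xF(x,y)=T\sum_{y=1}^N\frac{\theta_y}{g_y}\lesssim\sqrt T .
\]
Thus $|\mI|\lesssim\sqrt T$ for some $k$, and \eqref{rangeb} gives $S_k(T)\gtrsim\sqrt T$ at that agent.

\section{Proof of the Upper Bounds in Theorem~\ref{thm:walk}}\label{app:up}

\subsection{A Single Cell}

Number the sites of a cell $1,\dots,r$, and let $Q_r$ be the restriction of $P$ to it. The matrix $4(I-Q_r)$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Therefore
\[
(I-Q_r)^{-1}(x,y)=4\big(r+1-\max\{x,y\}\big)\le m_y,\qquad m_y=4(r+1-y),
\]
with equality for $x=1$. In particular, $\sum_ym_y\le4r^3$ and $\sum_ym_y^2\le16r^3$.

The eigenvalues of $Q_r$ are $\lambda_j=\cos^2\frac{(2j-1)\pi}{4r+2}$, $1\le j\le r$. By Cramer's rule, the time needed to cross the cell has generating function
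\begin{equation}
f_r(\zeta)=\prod_{j=1}^r\frac{(1-\lambda_j)\zeta}{1-\lambda_j\zeta}.\label{fr}
\end{equation}
This time is thus a sum of independent geometric variables. Its mean is $\sum_j(1-\lambda_j)^{-1}=\sum_ym_y$, and each of its values has probability at most $1-\lambda_1\le r^{-2}$.

For $\zeta=ze^{\mathrm{i}\omega}$ with $|\omega|\le\pi$, put $s=|1-\zeta|\asymp T^{-1}+|\omega|$. We have $|1-\lambda_j\zeta|^2\ge(1-\lambda_j)^2+\lambda_j^2s^2$ and $\lambda_1/(1-\lambda_1)\ge r^2$. Hence
\begin{equation}
|f_r(\zeta)|^2\le\frac{z^{2r}}{1+r^4s^2}.\label{damp}
\end{equation}

For a part of the trajectory, its \emph{occupation} at $(t,y)$ is the probability that the walk is in that part and at site $y$ at time $t$. Its \emph{energy} is the sum of the squared occupations over $t$ and $y$. A visit to a cell that starts from site $x$, at a random time with law $\alpha$, has occupation $\sum_\tau\alpha(\tau)Q_r^{t-\tau}(x,y)$. Young's convolution inequality and the symmetry of $Q_r$ give
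\begin{equation}
\text{energy}\le\sum_tQ_r^{2t}(x,x)\le4r,\qquad\text{and, if }x=1,\quad\text{energy}\le16r^3\max_\tau\alpha(\tau).\label{energy}
\end{equation}

\subsection{The Walk Until It Has Crossed a Largest Cell}

Start the walk at any agent $k$, and let $c_0,c_1,\dots$ be the successive cells that it visits. Let $q\ge1$ be the first index such that $c_q$ has size $R$. By \eqref{energy}, the visits to $c_0$ and $c_1$ each have energy at most $4R$.

For $2\le i\le q$, let $2^j$ be the largest size among $c_1,\dots,c_{i-1}$, so that $j<b$. The entrance time of $c_i$ contains an independent crossing time of a cell of size $2^j$. It therefore takes each value with probability at most $4^{-j}$.

All cells $c_i$ with the same value of $j$ lie in one $(j+1)$-block. This is the block containing the first cell of size $2^j$ among $c_1,c_2,\dots$, because that block ends with a larger cell. The cells $c_2,\dots,c_q$ are distinct, so their energies add. By \eqref{weight} and \eqref{energy}, the trajectory up to the exit from $c_q$ has energy
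\begin{equation}
\lesssim R+\sum_{j<b}4^{-j}5^{j+1-b}\Lambda\lesssim\Lambda/R^2.\label{early}
\end{equation}

\subsection{The Rest of the Walk}

Let $U(\zeta)\in\mathbb{C}^N$ be the generating function, in time, of the occupation during the first full lap after $c_q$. Let $\Phi(\zeta)$ be the product of \eqref{fr} over all cells of the ring. Successive laps are independent, so the whole remaining trajectory has generating function $U/(1-\Phi)$.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. It maps $P^t(k,\cdot)$ to $P^t(k,\cdot)-u$. Parseval's identity and \eqref{early} give
\begin{equation}
\Gamma_k(T)\lesssim\frac{\Lambda}{R^2}+\int_{-\pi}^{\pi}\frac{\|\Pi U(\zeta)\|^2}{|1-\Phi(\zeta)|^2}\,d\omega,\qquad\zeta=ze^{\mathrm{i}\omega}.\label{pars}
\end{equation}

The entry $U_y$ is the generating function of the entrance time to the cell of $y$, multiplied by $(I-\zeta Q_r)^{-1}(1,y)$. If $a$ whole arcs have been crossed since $c_q$, then $|U_y|\le m_yz^{a\Lambda}|f_R|$. At most two arcs correspond to each $a$. Under \eqref{param}, either $\Lambda\ge T$ or there is only one arc. Hence \eqref{weight} and \eqref{damp} give
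\begin{equation}
\|U(\zeta)\|^2\lesssim\frac{\Lambda}{1+R^4s^2},\qquad|\Phi(\zeta)|^2\le\frac{z^{2N}}{1+R^4s^2}.\label{U}
\end{equation}

\emph{Case 1: $T\le N$.} Here $|\Phi|\le e^{-1}$. Relations \eqref{pars} and \eqref{U} give $\Gamma_k(T)\lesssim\Lambda/R^2\lesssim T^{1/3}$.

\emph{Case 2: $N<T\le N^{9/4}$.} Now $\Lambda=N$. Write $\Phi=\rho(\omega)e^{\mathrm{i}\psi(\omega)}$, with $\psi$ continuous and $\psi(0)=0$. By \eqref{fr},
\[
\psi'(\omega)=\sum_\lambda\mathrm{Re}\,\frac1{1-\lambda\zeta},
\]
where the sum runs over the $N$ eigenvalues of the cells. Each term lies between $1/2$ and $1/(1-\lambda)$. Thus $N/2\le\psi'\le24N$, by \eqref{weight}.

Cover $[-\pi,\pi]$ by the sets $\Omega_n=\{\omega:|\psi(\omega)-2\pi n|\le\pi\}$, $n\in\Z$. On $\Omega_n$,
\begin{equation}
|1-\Phi|\gtrsim(1-\rho)+|\psi-2\pi n|.\label{res}
\end{equation}

Suppose that $n\ne0$. On $\Omega_n$ we have $R^4s^2\ge x_n$, where $x_n=cR^4n^2/N^2$ and $c>0$ is universal. By \eqref{U},
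\[
1-\rho\ge\frac{1+x_n-z^{2N}}{2(1+x_n)}\gtrsim\frac{x_n+N/T}{1+x_n}.
\]
Use \eqref{U} and \eqref{res}, and change variables with $d\omega\le2\,d\psi/N$. The contribution of $\Omega_n$ to \eqref{pars} is then $\lesssim1/(x_n+N/T)$. The sum of these contributions over $n\ne0$ is
\[
\lesssim\min\big\{N^2/R^4,\ \sqrt{NT}/R^2\big\}.
\]

The set $\Omega_0$ has length $\lesssim1/N$. On it, \eqref{res} gives $|1-\Phi|\gtrsim N/T+N|\omega|\gtrsim Ns$. The power series $U_y$ has nonnegative coefficients, and $U_y(1)=m_y$. We also have $U_y'(1)\lesssim Nm_y$. Indeed, the mean entrance time is at most the mean duration of three laps, which is $\lesssim N$, and within the cell
\[
\sum_ttQ_r^t(1,y)\le(I-Q_r)^{-2}(1,y)\le m_y\sum_{x=1}^rm_x\lesssim Nm_y .
\]
It follows that $|U_y(\zeta)-m_y|\lesssim Nsm_y$.

Let $m$ be the vector of all $m_y$ on the ring. By \eqref{weight}, $\|m\|^2\lesssim N$. Since $m_y=4$ in cells of size one,
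\[
\|\Pi m\|^2\le\|m-4\cdot\one\|^2\le16\sum_{j=1}^b5^{b-j}8^j\lesssim R^3 .
\]
On $\Omega_0$, the integrand in \eqref{pars} is therefore $\lesssim R^3/(Ns)^2+N$. Its integral is $\lesssim R^3T/N^2+1$.

Collecting the terms, and using $1\le N/R^2$ and $N<T$, we obtain
\[
\Gamma_k(T)\lesssim\min\Big\{\frac{N^2}{R^4},\ \frac{\sqrt{NT}}{R^2}\Big\}+\frac{R^3T}{N^2}.
\]
For $T\le N^{5/3}$, the choice $R\asymp N^{1/3}$ gives $T^{1/2}N^{-1/6}+T/N\lesssim\Psi(T)$. For $N^{5/3}<T\le N^{9/4}$, the choice $R^7\asymp N^4/T$ gives $T^{4/7}N^{-2/7}=\Psi(T)$.

\subsection{Uniform Weights}

With weights $1/3$, the matrix $P$ is a symmetric circulant with eigenvalues $\lambda_j=(1+2\cos(2\pi j/N))/3$. Hence
\[
\Gamma_k(T)=\frac1N\sum_{j=1}^{N-1}\frac1{1-z^2\lambda_j^2}\lesssim\frac1N\sum_{j\ge1}\frac1{T^{-1}+(j/N)^2}\lesssim\Psi_0(T).
\]
This completes (b). It also completes (a), since $\Psi(T)=\Psi_0(T)=N$ for $T>N^{9/4}$.

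\subsection{General Graphs}

Consider first a connected graph with $n\ge2$ vertices and degrees $d_x$. Put $P(x,y)=1/(2\max\{d_x,d_y\})$ on its edges, and put the remaining weight on the diagonal. This matrix is symmetric and positive semi-definite.

Every vertex is adjacent to at most three vertices of a shortest path. The sum of $1/P(x,y)$ along such a path is therefore at most $12n$. By the Cauchy--Schwarz inequality, every function $f$ with mean $\bar f$ satisfies $(f(k)-\bar f)^2\le12n\,f^T(I-P)f$. In an orthonormal eigenbasis $\{e_j\}$ with $e_1$ constant, we obtain
\begin{equation}
\sum_{t\ge0}\Big(\|P^t(k,\cdot)\|^2-\frac1n\Big)\le\sum_{j\ge2}\frac{e_j(k)^2}{1-\lambda_j}=\sup_{f\text{ nonconstant}}\frac{(f(k)-\bar f)^2}{f^T(I-P)f}\le12n.\label{metro}
\end{equation}

For the given graph, let $n=\min\{N,\lceil\sqrt T\rceil\}$. If $n=N$, then \eqref{metro} proves (c). Otherwise, choose a maximal family of disjoint connected sets of $n$ agents, and use the above weights on the subgraph induced by each set.

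By maximality, every component formed by the remaining agents has fewer than $n$ agents. Each remaining agent is thus within distance $n$ of the family. Let it give weight one to a neighbor that is closer to the family. The walk then enters one of the sets within $n$ steps, and \eqref{metro} gives
\[
\Gamma_k(T)\le S_k(T)\le13n+T/n\lesssim\sqrt T=\Psi_0(T).
\]
Finally, $\Gamma_k(T)$ is continuous in $P$. A convex combination that puts sufficiently small positive weight on a primitive policy is primitive and satisfies the same bound. This proves (c).

\end{document}
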